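# Hardness of Finding Dense Components in Signed Graphs and of Approximating Jumbledness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kannan–Vinay density of a graph can be computed exactly, as Charikar showed. For matrices with entries of both signs, the same quantity measures density relative to a background, and it includes the best constant in the expander mixing lemma. In this setting the spectral norm approximates it within a logarithmic factor. We show that little or nothing of this loss can be recovered. For every large constant $\Delta$, it is NP-hard to approximate the density of signed graphs of maximum degree $\Delta$ within $c\log\Delta$, where $c>0$ is absolute. This matches the spectral bound of Bilu and Linial up to a constant factor. The mixing constant of a simple $n/2$-regular graph is NP-hard to approximate within any constant. Unless NP has subexponential time algorithms, it has no polynomial time $o(\log n/\log\log n)$ approximation. The same construction gives hardness $2^{(\log n)^{1-\epsilon}}$ for Thomason's jumbledness and for QP-Ratio, unless NP has quasi-polynomial time algorithms.

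## 1 Introduction

Kannan and Vinay [17] proposed the ratio $|E(S,T)|/\sqrt{|S||T|}$ as a measure of how strongly two vertex sets are linked. They approximated its maximum within $O(\log n)$ using the largest singular value. Charikar [11] removed the logarithm. He computed the maximum exactly by linear programming, and within a factor of 2 by a greedy algorithm. Both algorithms allow nonnegative edge weights.

The aim of the definition was to find sets that stand out from the rest of the graph. A direct way to ask for this is to subtract a background, such as the expected number of edges or a second graph on the same vertices. The matrix then has entries of both signs. The arguments of [11] no longer apply, while the spectral approximation survives.

The signed problem is also a basic one in the theory of pseudorandom graphs. For an $r$-regular graph on $n$ vertices, consider the least $\beta$ such that

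$$\Big|\,|E(S,T)|-\frac rn|S||T|\,\Big|\le\beta\sqrt{|S||T|}\qquad\text{for all } S,T,$$

where $E(S,T)$ consists of the ordered adjacent pairs in $S\times T$. We call $\beta$ the *mixing constant*. It is the two-set form of Thomason's jumbledness [19]. The expander mixing lemma [1] bounds $\beta$ by the largest absolute value of a nontrivial eigenvalue. Bilu and Linial [8] proved a converse, and pointed out that the eigenvalue is therefore an $O(\log r)$ approximation to $\beta$. Related converses are due to Bollobás and Nikiforov [9] and Lev [18].

These papers show that the eigenvalue can be off by a logarithm. They do not say whether another efficiently computable bound does better. There is some reason to hope for one. The logarithm disappears for nonnegative matrices [11]. Without the denominator, the signed problem is the cut norm, for which Alon and Naor [3] gave a constant factor approximation. We show that signs and the denominator together make the problem hard.

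### 1.1 Definitions and Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The indicator vector of $S$ is $1_S$, and $J$ is the all-ones matrix.

**Definition 1.** *For a real symmetric matrix $A$, let*

$$f(A)=\max_{S\neq\emptyset}\frac{|1_S^{\top}A1_S|}{2|S|},\qquad d(A)=\max_{S,T\ne\emptyset}\frac{|1_S^{\top}A1_T|}{\sqrt{|S||T|}}.$$

For adjacency matrices these are the two densities of [11]. Clearly $2f(A)\le d(A)\le\|A\|$. Since we prove lower bounds, restricting to symmetric matrices only strengthens the results.

**Definition 2.** *A signed graph is a symmetric matrix with entries in $\{0,\pm1\}$ and zero diagonal. The degree of a vertex is the number of nonzero entries in its row. For an $r$-regular graph $G$ on $n$ vertices with adjacency matrix $A_G$, let $\bar A_G=A_G-\frac rnJ$.*

Thus $d(\bar A_G)$ is the mixing constant of $G$. The number $f(\bar A_G)$ is within $1/2$ of Thomason's parameter $\max_S\big||E(S)|-\frac rn\binom{|S|}{2}\big|/|S|$.

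A $\rho$ approximation is a polynomial time algorithm that outputs a number between $\mathrm{OPT}/\rho$ and $\mathrm{OPT}$. Hardness for this task implies hardness of finding the sets. For inputs of length $m$, let $\mathrm{QP}=\bigcup_C\mathrm{DTIME}(2^{(\log m)^C})$ and $\mathrm{SUBEXP}=\bigcap_{\epsilon>0}\mathrm{DTIME}(2^{m^\epsilon})$.

Our benchmark is [8, Lemma 3.3]. It implies that if each row of a symmetric matrix $A\neq0$ has $\ell_1$ norm at most $\Delta$, then

$$\|A\|=O\big(d(A)\,(1+\log(\Delta/d(A)))\big).$$

The spectral norm therefore gives an $O(\log\Delta)$ approximation for $d(A)$ on signed graphs of maximum degree $\Delta$, and an $O(\log n)$ approximation for the mixing constant. We rule out the following ratios. Here $c>0$ is absolute, $\Delta$ is any sufficiently large constant, and $\epsilon>0$ is arbitrary.

| Instances | Assumption | $d$ (Theorem 3) | $f$ (Theorem 2) |
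|---|---|---|---|
| signed graphs, degree $\le\Delta$ | $\mathrm P\ne\mathrm{NP}$ | $c\log\Delta$ | $\Delta^c$ |
| $\bar A_G$, with $G$ simple and $n/2$-regular | $\mathrm P\ne\mathrm{NP}$ | any constant | any constant |
| the same | $\mathrm{NP}\not\subseteq\mathrm{QP}$ | $(\log n)^{1-\epsilon}$ | $2^{(\log n)^{1-\epsilon}}$ |
| the same | $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ | $o(\log n/\log\log n)$ | $n^{o(1/\log\log n)}$ |

For $d$, the first line is tight up to a constant and the last is tight up to a factor $O(\log\log n)$. All reductions are deterministic, and the only hardness result they use is the PCP theorem.

We know of no earlier superconstant hardness for $d$. The closest work is that of Bhaskara, Charikar, Manokaran and Vijayaraghavan [5] on *QP-Ratio*, a relative of $f$. This is the problem of maximizing $x^\top Ax/x^\top x$ over nonzero $x\in\{0,\pm1\}^n$, where $A$ has zero diagonal. They gave an $\tilde O(n^{1/3})$ approximation and excluded a PTAS unless $\mathrm P=\mathrm{NP}$. They excluded constant factors under a hypothesis on random $k$-AND, and noted the difficulty of doing so under standard assumptions. Our bounds for $f$ carry over to QP-Ratio (Remark 1).

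Several ingredients come from earlier work. Encoding labellings as sparse vectors that satisfy linear constraints follows [16, 10]. See [6] for recent work on the related problem of subspace distortion, and [7] for a general study of quadratic maximization over norm balls. Our analysis of tensor powers is the argument of Dinur and Steurer [14] for expanding games. The hash maps are the sketches of [2] and [12]. What we add is a positive semidefinite matrix to which the argument of [14] applies although its top eigenvalue stays equal to 1, and the use of sketches of many widths at once to turn a gap in sparsity into a gap in density.

## 2 From Formulas to Matrices

We use two standard facts.

1. There is a constant $\epsilon_0\in(0,1)$ for which the following problem is NP-hard [4, 15]. The input is a 3CNF formula with $N$ clauses. Each clause has three distinct variables, and each variable occurs in at most five clauses. We must distinguish satisfiable formulas from formulas in which every assignment violates at least $\epsilon_0N$ clauses. We call the latter formulas *far*.

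2. There is a constant $\lambda\in(0,1)$ such that for every $N$ one can construct, in polynomial time, a loopless multigraph of bounded degree on $[N]$ with the following property (see [13]). For every $r\in\mathbb R^N$ with mean $\bar r$,
$$\sum_{\text{edges } uv}(r_u-r_v)^2\ge\lambda\sum_u(r_u-\bar r)^2. \tag{1}$$

Given a formula, we build a multigraph $X$ on its clauses. Let $\Sigma=\{1,\dots,7\}$ index the satisfying assignments of each clause. For each variable and each pair $u\ne v$ of clauses containing it, add an edge $e=uv$. Let $\pi_{e,u}(a)\in\{0,1\}$ be the value that assignment $a$ of clause $u$ gives to this variable, and define $\pi_{e,v}$ likewise. Also add the edges of the expander in (1), with both maps identically 0. The degrees of $X$ are at most a constant $D$.

A vector $x\in\mathbb R^{[N]\times\Sigma}$ consists of *blocks* $x_u\in\mathbb R^\Sigma$. For $e=uv$, put

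$$x_u(e,b)=\sum_{a:\,\pi_{e,u}(a)=b}x_{u,a},\qquad x^\top Q_ex=\sum_{b\in\{0,1\}}\big(x_u(e,b)-x_v(e,b)\big)^2 .$$

This defines a symmetric matrix $Q_e$. For an integer $k\ge1$, let

$$Q=\sum_eQ_e,\qquad \eta=\frac1{28D},\qquad K_0=I-\eta Q,\qquad K=K_0^{\otimes k}.$$

The matrix $K$ acts on $\mathbb R^{V\times\Lambda}$, where $V=[N]^k$ and $\Lambda=\Sigma^k$. Such vectors have blocks $x_u\in\mathbb R^\Lambda$ for $u\in V$. A *labelling* is a 0-1 vector with exactly one 1 in each block.

**Lemma 1.** *The matrix $K_0$ is an average of direct sums of matrices $W$, where each $W$ acts on one or two blocks and satisfies $0\preceq W\preceq I$. Hence $0\preceq K\preceq I$. If the formula is satisfiable, then $Kz=z$ for some labelling $z$.*

*Proof.* We have $Q_e=g_0g_0^\top+g_1g_1^\top$, where $g_0,g_1$ have entries in $\{0,\pm1\}$ and disjoint supports within the 14 coordinates of the two blocks. So $0\preceq I-Q_e/14\preceq I$. Greedily partition the edges of $X$ into $2D$ matchings, some possibly empty. Then $K_0$ is the average over these matchings $F$ of $I-\frac1{14}\sum_{e\in F}Q_e$, and each of these is a direct sum of the stated kind.

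A satisfying assignment gives a labelling $z_0\in\mathbb R^{[N]\times\Sigma}$ with $Qz_0=0$. Take $z=z_0^{\otimes k}$. ∎

For far formulas we compare $K_0$ with its entrywise absolute value $|K_0|$. Define a nonnegative matrix $P$, with one row for each square below, by

$$\|Px\|^2=\sum_{u,a}\big(1-2\eta\deg(u)\big)x_{u,a}^2+\eta\sum_{e=uv}\sum_b\big(x_u(e,b)+x_v(e,b)\big)^2 .$$

Both $P^\top P$ and $K_0$ have diagonal entries $1-\eta\deg(u)$. Their entries between different blocks are equal and nonnegative. Their off-diagonal entries within a block are negatives of each other. Therefore $P^\top P=|K_0|$.

Let $Y$ be the matrix that sums each block, so that $(Yx)_u=\sum_ax_{u,a}$. Set $\gamma=\eta\epsilon_0\lambda/5$.

**Lemma 2.** *If the formula is far, then $\|Px\|^2\le(1-\gamma)\|Yx\|^2$ for every $x\ge0$.*

*Proof.* Fix $r=Yx$. The nonnegative vectors with these block sums form a product of simplices, and $\|Px\|^2$ is convex. So we may assume that block $u$ has the value $r_u$ at one label $a_u$ and is zero elsewhere. The off-diagonal entries within blocks then play no role, and

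$$\|Px\|^2=x^\top K_0x=\|r\|^2-\eta\, x^\top Qx .$$

Call an edge $e=uv$ *violated* if $\pi_{e,u}(a_u)\ne\pi_{e,v}(a_v)$. A violated edge contributes $r_u^2+r_v^2$ to $x^\top Qx$. Any other edge contributes $(r_u-r_v)^2$. Let $\sigma^2=\sum_u(r_u-\bar r)^2$. By (1),

$$x^\top Qx\ge\lambda\sigma^2 .$$

Let $B$ be the set of endpoints of violated edges. The labels of the clauses outside $B$ agree on all shared variables, so one assignment satisfies all these clauses. Hence $|B|\ge\epsilon_0N$. Since $r_u^2\ge\bar r^2/2-(r_u-\bar r)^2$,

$$x^\top Qx\ge\sum_{u\in B}r_u^2\ge\frac{\epsilon_0N\bar r^2}{2}-\sigma^2 .$$

The two bounds give $\|r\|^2=N\bar r^2+\sigma^2\le\frac{5}{\epsilon_0\lambda}\,x^\top Qx$, as required. ∎

**Lemma 3.** *If the formula is far, then $x^\top Kx\le e^{-\gamma k}\sum_{u\in V}\|x_u\|_1^2$ for every $x\in\mathbb R^{V\times\Lambda}$.*

*Proof.* Let $y=|x|$. Then $x^\top Kx\le y^\top|K_0|^{\otimes k}y=\|P^{\otimes k}y\|^2$. Following [14], we replace the factors $P$ by $Y$ one at a time. The vector $(P^{\otimes(j-1)}\otimes I\otimes Y^{\otimes(k-j)})y$ is nonnegative. Fix all its indices except the $j$th, apply Lemma 2, and sum over the fixed indices. This gives

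$$\|(P^{\otimes j}\otimes Y^{\otimes(k-j)})y\|^2\le(1-\gamma)\,\|(P^{\otimes(j-1)}\otimes Y^{\otimes(k-j+1)})y\|^2 .$$

Hence $\|P^{\otimes k}y\|^2\le(1-\gamma)^k\|Y^{\otimes k}y\|^2=(1-\gamma)^k\sum_u\|x_u\|_1^2$. ∎

The next lemma is needed only for $f$. It limits how far $K$ can concentrate a vector on a few blocks. Write $\|x\|_{(p)}=(\sum_u\|x_u\|^p)^{1/p}$.

**Lemma 4.** *For every formula, every $\theta\geq 0$ and $p=2+\theta$, we have $\|Kx\|_{(p)}\le e^{k\theta^2/2}\|x\|_{(p)}$.*

*Proof.* First let $0\preceq W\preceq I$ act on two blocks of any dimension, and let $y=Wx\ne0$. Choose $\alpha,\beta\in[0,\pi/2]$ with

$$(\|x_1\|,\|x_2\|)=\|x\|(\cos\alpha,\sin\alpha),\qquad(\|y_1\|,\|y_2\|)=\|y\|(\cos\beta,\sin\beta).$$

Since $W^2\preceq W$, Cauchy–Schwarz in each block gives $\|y\|^2\le x^\top y\le\|x\|\|y\|\cos(\alpha-\beta)$. Hence $\|y\|\le e^{-(\alpha-\beta)^2/2}\|x\|$.

We have $\|x\|_{(p)}=\|x\|e^{g(\alpha)}$, where $g(\alpha)=\frac1p\ln(\cos^p\alpha+\sin^p\alpha)$. For $t=\tan\alpha\in(0,1]$,

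$$|g'(\alpha)|=\frac{t(1-t^\theta)}{1+t^p}\le\theta\,t\ln(1/t)\le\theta .$$

By symmetry the bound also holds for $\alpha>\pi/4$. Therefore

$$\frac{\|y\|_{(p)}}{\|x\|_{(p)}}\le\exp\Big(\theta|\alpha-\beta|-\frac{(\alpha-\beta)^2}{2}\Big)\le e^{\theta^2/2}.$$

This bound is trivial for a single block, and it is preserved by direct sums and by averages.

Now $K$ is the product of the $k$ matrices $I\otimes\dots\otimes K_0\otimes\dots\otimes I$. By Lemma 1, each is an average of direct sums of matrices $W\otimes I$ acting on one or two blocks of $\mathbb R^{V\times\Lambda}$. So each factor increases the norm by at most $e^{\theta^2/2}$. ∎

We collect these properties.

**Theorem 1.** *From a formula as above and an integer $k\geq1$, one can compute in time $N^{O(k)}$ a rational matrix $0\preceq K\preceq I$ on $V\times\Lambda$ such that:*

*(a) Each block is joined by nonzero entries to at most $(D+1)^k$ blocks.*

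*(b) If the formula is satisfiable, then $Kz=z$ for some labelling $z$.*

*(c) If the formula is far, then $x^\top Kx\le e^{-\gamma k}\sum_u\|x_u\|_1^2$ for all $x$.*

*(d) $\|Kx\|_{(2+\theta)}\le e^{k\theta^2/2}\|x\|_{(2+\theta)}$ for all $x$ and all $\theta\ge0$.*

## 3 From Matrices to Graphs

It is convenient to prove our gaps for weighted matrices and fractional sets. For a symmetric matrix $M$, let

$$f^*(M)=\sup_\phi\frac{|\phi^\top M\phi|}{\|\phi\|_1},\qquad d^*(M)=\sup_{\phi,\psi}\frac{|\phi^\top M\psi|}{\sqrt{\|\phi\|_1\|\psi\|_1}},$$

where $\phi,\psi$ range over nonzero vectors with entries in $[-1,1]$. A *witness* for $M$ is a nonzero vector $\phi$ with entries in $\{0,\pm1\}$ and $\phi^\top M\phi=\|\phi\|_1$.

To remove the weights we replace each entry by a pseudorandom block, as Bollobás and Nikiforov [9] do in their example.

**Lemma 5.** *Let $M$ be a symmetric rational matrix of order $n_0$, with $\|M\|\le1$ and at most $s\geq1$ nonzero entries per row. Let $0<\tau\le1/2$. In time polynomial in the size of $M$ and $1/\tau$, we can construct a matrix $A$ of either of the following kinds:*

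*(i) a signed graph of maximum degree $(s/\tau)^{O(1)}$;*

*(ii) $A=2\bar A_G$, where $G$ is a simple $n/2$-regular graph on $n$ vertices.*

*The order $n$ of $A$ satisfies $n_0\le n\le(n_0/\tau)^{O(1)}$. We also obtain a number $t>0$ such that*

$$2f(A)\le(f^*(M)+\tau)\,t,\qquad d(A)\le(d^*(M)+\tau)\,t,$$

*and such that $d(A)\ge2f(A)\ge t/2$ whenever $M$ has a witness.*

*Proof.* We may assume $s\le n_0$. For (i), call a pair $(i,j)$ *active* if $M_{ij}\ne0$. For (ii), call every pair active and replace $s$ by $n_0$. Choose a prime $q$ between $(8s/\tau)^2$ and $4(8s/\tau)^2$, and let $t=q^2$.

For each active pair, choose a function $\chi_{ij}=\chi_{ji}:\mathbb F_q\to\{\pm1\}$ whose mean is within $2/q$ of $M_{ij}$. This is possible because $|M_{ij}|\le1$. Define a symmetric matrix $Z$ on $[n_0]\times\mathbb F_q^2$ by

$$Z_{(i,x),(j,y)}=\chi_{ij}(x\cdot y)$$

for active pairs, and by 0 otherwise.

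Let $\omega=e^{2\pi\sqrt{-1}/q}$ and expand $\chi_{ij}(v)=\sum_{c\in\mathbb F_q}\hat\chi(c)\omega^{cv}$. By Parseval, $\sum_c|\hat\chi(c)|\le\sqrt q$. For $c\ne0$, the matrix $(\omega^{c\,x\cdot y})_{x,y}$ has orthogonal rows of Euclidean length $q$, so its norm is $q$. The term $c=0$ differs from $M_{ij}J$ by at most $2q$ in norm. Thus each active block of $Z-M\otimes J$ has norm at most $3q^{3/2}$. Each row and column of blocks contains at most $s$ active ones, so $\|Z-M\otimes J\|\le3sq^{3/2}$.

Overwrite the diagonal of $Z$ with $0$ in case (i) and with $-1$ in case (ii). This changes $Z$ by at most 2 in norm. Put

$$C=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad A=Z\otimes C,\qquad \hat M=M\otimes J\otimes C .$$

Then

$$\|A-\hat M\|\le8sq^{3/2}\le\tau t. \tag{2}$$

In case (i), $A$ is a signed graph of degree at most $2sq^2$. In case (ii), $A$ has entries $\pm1$, diagonal $-1$ and row sums 0. So $(J+A)/2$ is the adjacency matrix of a simple $n/2$-regular graph $G$, and $A=2\bar A_G$.

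The vertices are triples $(i,x,\pm)$. For a set $S$, let $\phi_S(i)$ be the number of its vertices of the form $(i,x,+)$ minus the number of the form $(i,x,-)$, divided by $t$. Then $\phi_S$ has entries in $[-1,1]$, and

$$\|\phi_S\|_1\le|S|/t,\qquad 1_S^\top\hat M1_T=t^2\,\phi_S^\top M\phi_T .$$

Together with (2), this gives both upper bounds.

If $\phi$ is a witness, take $S=\{(i,x,\phi_i):\phi_i\ne0,\ x\in\mathbb F_q^2\}$. Then $\phi_S=\phi$ and $|S|=t\|\phi\|_1$, so $1_S^\top\hat M1_S=t|S|$. By (2), $1_S^\top A1_S\ge t|S|/2$. ∎

In particular, suppose a reduction gives a witness for satisfiable formulas and $f^*(M)\le\tau$ for far ones. Then Lemma 5 gives a gap of $1/(4\tau)$ for $f$. The same holds for $d^*$ and $d$.

## 4 Hardness of Approximating $f(A)$

Both reductions use the following hash maps [2, 12]. Identify $\Lambda$ with a subset of the field with $2^{3k}$ elements, and write field elements as bit strings. Let $H$ be the set of polynomials of degree at most 3 over this field, and let $w=|H|=2^{12k}$. For a uniform $h\in H$, the values at any four distinct points are independent and uniform.

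The first bit of $h(a)$ defines a sign $\sigma_h(a)\in\{\pm1\}$. For $0\le i<3k$, the next $i$ bits define a *bucket* $b_{h,i}(a)\in\{0,1\}^i$. Define $U_i:\mathbb R^\Lambda\to\mathbb R^{H\times\{0,1\}^i}$ by

$$(U_ix)_{h,b}=\sum_{a:\,b_{h,i}(a)=b}\sigma_h(a)\,x_a .$$

Each column of $U_i$ has exactly $w$ nonzero entries, all $\pm1$. The signs of distinct labels are independent of each other and of their buckets, so

$$U_i^\top U_i=wI. \tag{3}$$

Let $R:\mathbb R^\Lambda\to\mathbb R^{H\times\Lambda}$ make $w$ copies of its input, so that also $R^\top R=wI$. We apply these maps to $\mathbb R^{V\times\Lambda}$ block by block, keeping the same names. For $f$ we need only the map $U_0$, which has one bucket. Let

$$M_f=\frac1w\begin{pmatrix}0&U_0KR^\top\\RKU_0^\top&0\end{pmatrix}.$$

Then $\|M_f\|\le1$.

**Lemma 6.** *If the formula is satisfiable, then $M_f$ has a witness.*

*Proof.* Let $z$ be the labelling of Theorem 1(b). The vector $(U_0z,Rz)$ has entries in $\{0,\pm1\}$ and $\ell_1$ norm $2w|V|$. Its value under $M_f$ is $\frac2w(wz)^\top K(wz)=2w|V|$. ∎

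**Lemma 7.** *If the formula is far, then $f^*(M_f)\le4e^{-\gamma^2k/288}$.*

*Proof.* Let $(\phi,\psi)$ have entries in $[-1,1]$ and $\ell_1$ norm $wm$. Put $y=U_0^\top\phi/w$ and $x=R^\top\psi/w$. The value of $(\phi,\psi)$ under $M_f$ is $2w\,y^\top Kx$. So it suffices to show that $|y^\top Kx|\le2e^{-\gamma^2k/288}m$.

Each block $\phi_u$ has $w$ entries. By (3), $\|y_u\|^2\le\|\phi_u\|^2/w\le\|\phi_u\|_1/w\le1$. Hence $\sum_u\|y_u\|^p\le m$ for every $p\ge2$. The vector $x$ has entries in $[-1,1]$, and $\|x\|_1\le m$.

Let $\kappa=e^{\gamma k/2}$. Write $x=x'+x''$, where $x'$ keeps the blocks with $\|x_u\|_1\le\kappa$ and $x''$ keeps the others. By Cauchy–Schwarz for the form $K$, and by Theorem 1(c),

$$|y^\top Kx'|\le\sqrt{y^\top Ky}\,\sqrt{x'^\top Kx'}\le\sqrt m\,\sqrt{e^{-\gamma k}\kappa m}=e^{-\gamma k/4}m .$$

Next let $\theta=\gamma/12$, $p=2+\theta$ and $p'=p/(p-1)<2$. Each block kept by $x''$ satisfies

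$$\|x_u\|^{p'}\le\|x_u\|_1^{p'/2}\le\kappa^{p'/2-1}\|x_u\|_1 .$$

Since $1/p'-1/2=\theta/(2p)\ge\theta/6$, we get

$$\|x''\|_{(p')}\le\kappa^{-\theta/6}m^{1/p'}=e^{-k\theta^2}m^{1/p'}.$$

Hölder's inequality and Theorem 1(d) now give

$$|y^\top Kx''|\le\|Ky\|_{(p)}\|x''\|_{(p')}\le e^{-k\theta^2/2}m=e^{-\gamma^2k/288}m .$$

Adding the two bounds completes the proof, since $\gamma/4\ge\gamma^2/288$. ∎

**Running Time.** The matrix $M_f$ has order between $N^k$ and $N^{O(k)}$. By Theorem 1(a), it has $2^{O(k)}$ nonzero entries per row. For large $k$, apply Lemma 5 with a rational $\tau$ between the bound of Lemma 7 and twice that bound. The whole reduction takes time $N^{O(k)}$ and produces a gap of $2^{\Omega(k)}$. The output has order $N^k\le n\le N^{O(k)}$, and in case (i) its degree is $2^{O(k)}$.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate $f(A)$ within $\Delta^c$ on signed graphs of maximum degree at most $\Delta$. On simple $n/2$-regular graphs with $n$ vertices, $f(\bar A_G)$ has*

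*(a) no constant factor approximation, unless $\mathrm P=\mathrm{NP}$;*

*(b) no $2^{(\log n)^{1-\epsilon}}$ approximation for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{QP}$;*

*(c) no $n^{o(1/\log\log n)}$ approximation, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* For signed graphs, take the largest $k$ for which the degree bound $2^{O(k)}$ is at most $\Delta$. Then $k=\Theta(\log\Delta)$, the gap is $\Delta^{\Omega(1)}$, and the reduction takes polynomial time. For (a), take $k$ to be a large constant.

For (b), assume $\epsilon<1$ and take $k=\lceil(\log N)^{1/\epsilon}\rceil$. Then $\log n=O(k^{1+\epsilon})$, so

$$(\log n)^{1-\epsilon}=o(k). \tag{4}$$

The approximation would distinguish satisfiable formulas from far ones in quasi-polynomial time.

For (c), fix any $\epsilon>0$ and take $k=\lceil N^\epsilon\rceil$. Then $\log n=O(k\log N)$ and $\log\log n\ge\epsilon\log N$, so

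$$\frac{\log n}{\log\log n}=O(k/\epsilon). \tag{5}$$

The assumed ratio is therefore $2^{o(k)}$, and the two cases can be distinguished in time $2^{O(N^\epsilon\log N)}$. As $\epsilon$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. ∎

*Remark 1.* All the hardness factors of Theorem 2 hold, under the same assumptions, for QP-Ratio on bipartite signed graphs. Use the matrix $Z$ from case (i) of Lemma 5, which is bipartite because $M_f$ is. A vector $\xi$ with entries in $\{0,\pm1\}$ corresponds to the set $S=\{(v,\xi_v):\xi_v\ne0\}$, and $\xi^\top Z\xi/\xi^\top\xi=1_S^\top A1_S/|S|$. So the upper bound for far formulas applies. The set built from a witness has this form, so the lower bound for satisfiable formulas applies too.

## 5 Hardness of Approximating $d(A)$

### 5.1 Intuition behind the reduction

The reduction for $f$ exploits the fact that $f$ penalizes solutions whose two sides have very different sizes. The density $d$ has no such penalty. To make $d$ much smaller than the spectral norm, we need vectors that correlate poorly with every normalized indicator vector. The examples in [8, 9] use the vector with entries $1/\sqrt j$, whose squared length is divided evenly among many magnitudes.

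We will let satisfiability decide whether this happens. The map $U_i$ sends a unit basis vector to a vector with nonzero entries $\pm1$, whatever $i$ is. It sends a unit vector without large coordinates to a vector whose typical entries have size $2^{-i/2}$. Now stack $U_1,\dots,U_L$. The image of a labelling has a single magnitude, while the image of a spread vector has $L$ of them. For a far formula, Theorem 1(c) says that the vectors on which $K$ is large are essentially spread within their blocks.

### 5.2 The reduction

Let $k$ be large and $L=\lfloor\gamma k/2\rfloor$. Let $U$ be the matrix obtained by stacking $U_1,\dots,U_L$, again applied block by block. By (3), $U^\top U=wL\,I$. Define

$$M_d=\frac1{wL}\,UKU^\top .$$

Then $0\preceq M_d\preceq I$.

**Lemma 8.** *If the formula is satisfiable, then $M_d$ has a witness.*

*Proof.* With $z$ as in Theorem 1(b), the vector $\phi=Uz$ is nonzero and has entries in $\{0,\pm1\}$. Also $M_d\phi=UKz=\phi$. Hence $\phi^\top M_d\phi=\|\phi\|^2=\|\phi\|_1$. ∎

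For far formulas we start with a single block.

**Lemma 9.** *Let $x\in\mathbb R^\Lambda$ satisfy $\|x\|\le r$ and $\|x\|_\infty\le2^{-L/2}r$. Then every $\phi$ with entries in $[-1,1]$ satisfies*

$$|\phi^\top Ux|\le13\,r\sqrt{w\|\phi\|_1}.$$

*Proof.* Expand $\|U_ix\|_4^4$ and average over $h$. A term vanishes unless its four labels are all equal or form two pairs. Two distinct labels share a bucket with probability $2^{-i}$. So for $i\le L$,

$$\frac1w\|U_ix\|_4^4=\sum_ax_a^4+3\cdot2^{-i}\sum_{a\ne a'}x_a^2x_{a'}^2\le4\cdot2^{-i}r^4 .$$

Assume $\phi\ne0$. Let $m=\|\phi\|_1/w$, and let $\phi^{(i)}$ be the part of $\phi$ indexed by the rows of $U_i$. There are $w2^i$ such rows, so (3) gives

$$|\phi^{(i)\top}U_ix|\le\sqrt{w2^i}\,\|U_ix\|\le wr\,2^{i/2}. \tag{6}$$

The entries of $\phi$ lie in $[-1,1]$, so $\|\phi^{(i)}\|_{4/3}\le(wm)^{3/4}$. By Hölder's inequality,

$$|\phi^{(i)\top}U_ix|\le\sqrt2\,wr\,m^{3/4}\,2^{-i/4}. \tag{7}$$

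Use (6) when $2^i\le m$ and (7) when $2^i>m$. Summing the two geometric series gives

$$|\phi^\top Ux|\le wr\sqrt m\left(\frac1{1-2^{-1/2}}+\frac{\sqrt2}{1-2^{-1/4}}\right)\le13\,wr\sqrt m ,$$

which is the claimed bound. ∎

The constant in Lemma 9 does not depend on $L$. Cauchy–Schwarz alone would give $\sqrt L$ in its place.

**Lemma 10.** *If the formula is far, then $d^*(M_d)\le196/L$.*

*Proof.* Since $M_d$ is positive semidefinite, $|\phi^\top M_d\psi|^2\le(\phi^\top M_d\phi)(\psi^\top M_d\psi)$. So it suffices to treat $\psi=\phi$. Let $\phi$ have entries in $[-1,1]$, and put

$$y=U^\top\phi,\qquad x=Ky,\qquad v=y^\top Ky=\phi^\top Ux .$$

We must show that $v\le196\,w\|\phi\|_1$. Since $K^2\preceq K$, we have $\|x\|^2\le v$.

Write $x=x'+x''$, where $x'$ keeps the entries with $|x_{u,a}|>2^{-L/2}\|x_u\|$. Each block of $x'$ has at most $2^L$ nonzero entries. Theorem 1(c) therefore gives $x'^\top Kx'\le2^Le^{-\gamma k}\|x'\|^2$. By Cauchy–Schwarz for the form $K$,

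$$\|x'\|^2=x'^\top x=x'^\top Ky\le\sqrt{2^Le^{-\gamma k}}\;\|x'\|\sqrt v .$$

Hence $\|x'\|^2\le2^Le^{-\gamma k}v$. Our choice of $L$ gives $L2^L\le e^{2L}\le e^{\gamma k}$, so $L\|x'\|^2\le v$. It follows that

$$|\phi^\top Ux'|\le\|\phi\|\sqrt{wL}\,\|x'\|\le\sqrt{w\|\phi\|_1v}. \tag{8}$$

Each block $x''_u$ satisfies the hypothesis of Lemma 9 with $r=\|x_u\|$. Summing over blocks and applying Cauchy–Schwarz,

$$|\phi^\top Ux''|\le13\sum_u\|x_u\|\sqrt{w\|\phi_u\|_1}\le13\,\|x\|\sqrt{w\|\phi\|_1}\le13\sqrt{w\|\phi\|_1v}. \tag{9}$$

Adding (8) and (9) gives $v\le14\sqrt{w\|\phi\|_1v}$, and so $v\le196\,w\|\phi\|_1$. ∎

**Running Time.** Each block gives rise to fewer than $w2^{L+1}=2^{O(k)}$ rows of $M_d$. Thus $M_d$ has order between $N^k$ and $N^{O(k)}$, and by Theorem 1(a) it has $2^{O(k)}$ nonzero entries per row. For $L\ge392$, apply Lemma 5 with $\tau=196/L$. The reduction takes time $N^{O(k)}$. The output has order $N^k\le n\le N^{O(k)}$, and in case (i) its degree is $2^{O(k)}$.

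Lemmas 5, 8 and 10 now give our main result.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate $d(A)$ within $c\log\Delta$ on signed graphs of maximum degree at most $\Delta$. On simple $n/2$-regular graphs with $n$ vertices, the mixing constant $d(\bar A_G)$ has*

*(a) no constant factor approximation, unless $\mathrm P=\mathrm{NP}$;*

*(b) no $(\log n)^{1-\epsilon}$ approximation for any fixed $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{QP}$;*

*(c) no $o(\log n/\log\log n)$ approximation, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.*

*Proof.* Satisfiable formulas give $d(A)\ge t/2$, and far formulas give $d(A)\le392\,t/L$. The gap is $L/784=\Omega(k)$.

Choose $k$ as in the proof of Theorem 2. For signed graphs, $k=\Theta(\log\Delta)$, so the gap is $\Omega(\log\Delta)$. For (a), $k$ is a large constant. For (b) and (c), the assumed ratio is $o(k)$ by (4) and (5) respectively. It is therefore smaller than the gap when $N$ is large, and the running times are as before. ∎

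*Remark 2.* For nonnegative matrices, the dual solutions in [11] are short certificates of tight upper bounds on $d$. Signed graphs have no comparable certificates unless $\mathrm{NP}=\mathrm{coNP}$. Suppose that every signed graph $A$ of maximum degree at most $\Delta$ had a polynomial size, efficiently checkable proof of some upper bound on $d(A)$ no larger than $c\log\Delta\cdot d(A)$. Through our reduction, such proofs would certify unsatisfiability. This holds even if the proofs are hard to find.

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the best polynomial time approximation ratio for $d(A)$ on signed graphs of maximum degree $\Delta$ is $\Theta(\log\Delta)$, and the spectral norm attains it. The improvement from a logarithm to an exact answer in [11] thus depends on the entries being nonnegative.

Two questions remain open. First, in terms of $n$ our bound for the mixing constant falls short of the spectral bound by a factor of $\log\log n$. The loss arises because $K$ has order $N^{\Theta(k)}$ while its gap is $2^{\Theta(k)}$. A version of Theorem 1 whose gap is polynomial in the order of $K$ would remove it. Second, our unsigned instances are dense. Is the $O(\log r)$ approximation of [8] also optimal for unsigned $r$-regular graphs when $r$ is a constant?
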